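# The Weighted Bootstrap in AR(1) Models with Arbitrary Root and Arbitrary Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often can a weighted bootstrap interval miss the coefficient of a heteroscedastic AR(1) model, if the sample size, the root, the initial value and the variances are all chosen in the worst way? We study this question for $N(1,1)$ weights and nominal error $\alpha$. If Student's statistic for the underlying iid errors is stochastically bounded, the worst miss probability decays at least like a power of $\alpha$. Otherwise it equals 1 for every $\alpha$. For symmetric errors, including ARCH errors, it is $\alpha^{1+o(1)}$ but not $O(\alpha)$. The upper bounds come from two sub-Gaussian inequalities for self-normalized martingales of bounded polynomial degree. Neither inequality contains a regularizing term or an iterated logarithm.

## 1 Bootstrap intervals in the heteroscedastic AR(1) model

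Let $X_0,\dots,X_n$ be observed from
$$X_t=\theta X_{t-1}+Z_t,\qquad Z_t=\tau_t\epsilon_t,\qquad t=1,\dots,n. \tag{1}$$
The $\epsilon_t$ are iid with law $F$. The constants $\theta\in\mathbb R$, $\tau_t\ge0$ and $X_0$ are unrestricted. A random $X_0$ independent of the errors is covered by conditioning.

**(a) Weighted bootstrap estimator.** Take iid $N(1,1)$ weights $w_t$, independent of the data, and write $P_B$ for probability given the data. Put
$$\hat\theta^*=\frac{\sum w_tX_tX_{t-1}}{D^*},\qquad D^*=\sum w_tX_{t-1}^2 .$$
This minimizes the weighted sum of squares when $D^*>0$. The remaining replicates have probability
$$\kappa=P_B(D^*\le0)=\Phi(-\nu),\qquad \nu=\sum X_{t-1}^2\Big/\Big(\sum X_{t-1}^4\Big)^{1/2},$$
with $\kappa=1$ if every $X_{t-1}$ is zero.

**(b) Weighted bootstrap interval.** We count those replicates in both tails. Let
$$G^-(u)=P_B(D^*\le0\text{ or }\hat\theta^*\le u),\qquad G^+(u)=P_B(D^*\le0\text{ or }\hat\theta^*\ge u).$$
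For $z>0$, the interval with nominal error $\alpha=2\Phi(-z)$ is
$$\mathcal I(z)=\{u:\ \min(G^-(u),G^+(u))\ge\Phi(-z)\}.$$
It is bounded when $\nu>z$, and its tail levels differ from those of the ordinary percentile interval by at most $\kappa$. For a stationary AR(1) process with four moments, $\kappa$ is exponentially small in $n$.

Bhattacharya (2012) studies consistency of the weighted bootstrap for fixed $|\theta|<1$, with constant or alternating variances. His simulations use these $N(1,1)$ weights, and the fit worsens when the variance ratio rises from 2 to 10. We ask how far the coverage can deteriorate. That is, we study
$$\pi_F(z)=\sup_{n,\ \theta,\ X_0,\ \tau_1,\dots,\tau_n}P\big(\theta\notin\mathcal I(z)\big).$$
Theorem 2 finds exactly the laws $F$ for which $\pi_F(z)\to0$. Theorem 4 finds the exact exponent of decay for the class of symmetric errors.

Both rest on the following reduction. Put
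$$S=\sum X_{t-1}Z_t,\qquad V=\sum X_{t-1}^2Z_t^2,\qquad T=S/\sqrt V.$$
Given the data, $D^*(\hat\theta^*-\theta)=\sum w_tX_{t-1}Z_t$ is $N(S,V)$. If $V=0$, then $\theta\in\mathcal I(z)$. If $V>0$, then
$$\Phi(-|T|)\le\min(G^-(\theta),G^+(\theta))\le\Phi(-|T|)+\kappa. \tag{2}$$
In particular, the interval can miss only when $|S|>z\sqrt V$.

### 1.1 Earlier work

For independent symmetric summands, $P(|T|>z)\le2e^{-z^2/2}$ (Efron 1969), and even $P(|T|>z)\le C\Phi(-z)$ (Pinelis 1994). For iid summands, Giné, Götze and Mason (1997) showed that stochastic boundedness of $T$ implies sub-Gaussian tails. Griffin (2002) characterized the laws for which it holds.

For martingales, the inequalities of de la Peña (1999), de la Peña, Klass and Lai (2004), Bercu and Touati (2008) and Howard et al. (2021) refer to a scale for $V$. They restrict its range, add a nonrandom term to it, or pay a logarithmic or iterated logarithmic factor. For general martingales this is unavoidable. In (1) there is no single scale to use. For example, take errors $\pm1$, $n=3$, $X_0=0$ and $\theta=\tau_1=\tau_2=1$. Then $V=1$ with probability $1/2$, while $EV=1+2\tau_3^2$.

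Uniformly valid intervals for $\theta$ are given by Mikusheva (2007), Andrews and Guggenberger (2014), and, for arbitrary initial values, Andrews, Li and Zheng (2026). These results are asymptotic, and assume $|\theta|\le1$ and constant unconditional error variance. Under median or symmetry assumptions, exact regions can be built by other methods, such as sign tests (Campbell and Dufour 1995) and sign-perturbed sums (Csáji, Campi and Weyer 2012). We know of no earlier bound on $T$ that is uniform over (1).

### 1.2 Established results

By *signs* we mean independent fair $\pm1$ variables $\eta_1,\dots,\eta_n$, and $\mathcal A_t=\sigma(\eta_1,\dots,\eta_t)$. The positive constants $c_m,C_m$ depend only on $m$.

**Result 1 (Hypercontractivity; see O'Donnell 2014, Chapter 9).** *A polynomial $f$ of degree at most $m$ in signs satisfies $\|f\|_p\le(p-1)^{m/2}\|f\|_2$ for $p\ge2$.*

Hence a sum $W$ of squares of such polynomials satisfies $\|W\|_p\le(2p-1)^mEW$. The inequalities of Paley–Zygmund and Doob then give
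$$P(W\ge\tfrac12EW)\ge\tfrac14\,9^{-m}, \tag{3}$$
$$P\Big(\max_{0\le s\le n}E(W\mid\mathcal A_s)>e(2p)^mEW\Big)\le e^{-p}\qquad(p\ge2). \tag{4}$$

**Result 2 (Small-set expansion; see O'Donnell 2014, Section 9.5).** *Let $(\eta_t,\tilde\eta_t)$ be iid pairs of fair signs with correlation $\rho\in[0,1]$. For every $A\subset\{-1,1\}^n$,*
$$P(\eta\in A,\ \tilde\eta\in A)\le P(\eta\in A)^{2/(1+\rho)}.$$

**Result 3 (see de la Peña 1999).** *If each $\delta_t$ is $\mathcal A_{t-1}$-measurable, then $E\exp(\sum\delta_t\eta_t-\frac12\sum\delta_t^2)\le1$.*

## 2 General errors

Let $\psi(y)=\max(-1,\min(y,1))$. For a random variable $U$, let $\beta(U)\in[0,\infty]$ be the least $\beta$ such that
$$|E\psi(\lambda U)|\le\beta\,E\psi^2(\lambda U)\qquad\text{for all real }\lambda. \tag{5}$$
Finiteness of $\beta$ is a form of Griffin's condition for Student's statistic to be stochastically bounded.

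Symmetric laws have $\beta=0$. If $EU=0$ and $EU^2=1$, then $|E\psi(\lambda U)|\le\min(1,\lambda^2)$, because $|y-\psi(y)|\le y^2$. Also $E\psi^2(\lambda U)\ge\min(1,\lambda^2)E\psi^2(U)$. So in this case $\beta(U)\le1/E\min(1,U^2)<\infty$.

### 2.1 A polynomial in signs has few scales

For $y\in\mathbb R^n$ and $r>0$ define
$$\Lambda_r(y)=\Big(\sum_t\psi^2(y_t/r)\Big)^{1/2}.$$
This is even and subadditive in $y$. It is continuous and nonincreasing in $r$, and tends to 0 as $r\to\infty$. As $r\to0$, its square tends to the number of nonzero coordinates of $y$.

**Lemma 1.** *Let the coordinates of $Y=Y(\eta)\in\mathbb R^n$ be polynomials of degree at most $m$ in signs. Put $q=2^{m+1}$ and $\gamma=1/((2m+1)q)$. For each $x>0$ and integer $M\ge1$ there is a nonrandom set $R\subset(0,\infty)$ of at most $M$ points with the following property. With probability at least $1-2M^{-\gamma}$, either $Y$ has at most $q^2x^2$ nonzero coordinates, or*
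$$x\le\Lambda_r(Y)\le qx\quad\text{for some }r\in R.$$

The proof counts cubes by the Cauchy–Schwarz inequality, a device used by Gowers (2001) and by Costello, Tao and Vu (2006).

**Proof.**

**Step 1. Choice of $R$.** Let $\Omega_0$ be the set of $\eta$ for which $Y(\eta)$ has more than $q^2x^2$ nonzero coordinates. For $\eta\in\Omega_0$, the set
$$J(\eta)=\{r>0:\ x\le\Lambda_r(Y(\eta))\le qx\}$$
is a nonempty compact interval. At its left endpoint $a(\eta)$ we have $\Lambda_{a(\eta)}(Y(\eta))=qx$. Put $a=0$ outside $\Omega_0$, and let
$$r_i=\min\{r\ge0:\ P(a\le r)\ge i/M\},\qquad i=0,\dots,M.$$
Take $R$ to be the set of positive $r_i$.

We must bound the probability of $A=\{\eta\in\Omega_0:\ J(\eta)\cap R=\emptyset\}$. This set is the disjoint union of the sets $A_i=\{\eta\in\Omega_0:\ J(\eta)\subset(r_{i-1},r_i)\}$. By the choice of quantiles, $P(A_i)\le1/M$.

**Step 2. A random cube.** Give each index $t$ an independent uniform colour $c(t)\in\{1,\dots,m+1\}$. Take two further independent sign vectors $\eta^{(0)},\eta^{(1)}$. For $v\in\{0,1\}^{m+1}$ define $\eta^v_t=\eta_t^{(v_{c(t)})}$. A monomial of degree at most $m$ misses some colour, so
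$$\sum_v(-1)^{v_1+\dots+v_{m+1}}\,Y(\eta^v)=0. \tag{6}$$

Let $P_j$ be the probability that $\eta^v\in A$ for all $v$ with $v_{j+1}=\dots=v_{m+1}=0$. Condition on the colouring and on all signs not of colour $j$. The requirements for $v_j=0$ and for $v_j=1$ are then independent and equally likely. Hence $P_j\ge P_{j-1}^2$. Since $P_0=P(A)$,
$$P(\eta^v\in A\text{ for all }v)\ge P(A)^q. \tag{7}$$

**Step 3. Two vertices share a scale.** On the event in (7), choose $v$ with the largest $a(\eta^v)$, and call this value $r$. By (6),
$$qx=\Lambda_r(Y(\eta^v))\le\sum_{v'\ne v}\Lambda_r(Y(\eta^{v'})).$$
So some $v'\ne v$ has $\Lambda_r(Y(\eta^{v'}))\ge x$. Since $r\ge a(\eta^{v'})$, we get $r\in J(\eta^v)\cap J(\eta^{v'})$. Therefore $\eta^v$ and $\eta^{v'}$ lie in the same $A_i$.

For fixed $v\ne v'$, the pairs $(\eta^v_t,\eta^{v'}_t)$ are iid with correlation in $[0,m/(m+1)]$. By Result 2, the two vectors lie in a common $A_i$ with probability at most
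$$\sum_iP(A_i)^{1+1/(2m+1)}\le M^{-1/(2m+1)}.$$
There are at most $2^q$ unordered pairs of vertices. Thus $P(A)^q\le2^qM^{-1/(2m+1)}$, as required. ∎

### 2.2 A self-normalized inequality

Let $\xi_1,\dots,\xi_n$ be independent random elements. We assume:

**A1.** $U_t=g_t(\xi_t)$ is real and $\beta(U_t)\le\beta<\infty$.

**A2.** $L_t$ is a finite sum of real functions, each depending on at most $m$ of $\xi_1,\dots,\xi_{t-1}$.

No moments are assumed.

**Theorem 1.** *Under (A1)–(A2), the sums $S=\sum L_tU_t$ and $V=\sum L_t^2U_t^2$ satisfy*
$$P\big(|S|>z\sqrt V\big)\le12\exp\Big(-\frac{c_mz^2}{(1+\beta)^2}\Big)\qquad\text{for all }z>0 .$$

**Proof.** Fix $x>0$. With $q,\gamma$ as in Lemma 1, put $h=q^2x^2$ and $M=\lceil e^{x^2/40}\rceil$.

We use a decoupled copy (see de la Peña and Giné 1999). Take two independent copies $\zeta^{+},\zeta^{-}$ of $(\xi_t)$, and signs $\eta_t$ independent of $\zeta=(\zeta^+,\zeta^-)$. Realize $\xi_t=\zeta_t^{\eta_t}$ and put $\xi_t'=\zeta_t^{-\eta_t}$. Then $\xi'$ is an independent copy of $\xi$. With $U_t'=g_t(\xi_t')$, define
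$$Y_t=L_tU_t,\qquad Y'_t=L_tU'_t,\qquad \bar Y_t=L_t\max(|U_t|,|U'_t|).$$
The maximum depends only on $\zeta$. So, given $\zeta$, $\bar Y_t$ is a polynomial of degree at most $m$ in $\eta_1,\dots,\eta_{t-1}$.

**Step 1. Estimates at a fixed scale.** Condition on $\zeta$ and fix $r>0$. Then $b_t=\psi^2(\bar Y_t/r)\in[0,1]$ is $\mathcal A_{t-1}$-measurable. For at least one value of $\eta_t$ we have $\psi^2(Y_t/r)=b_t$. Hence
$$E\big(e^{-\psi^2(Y_t/r)}\mid\zeta,\mathcal A_{t-1}\big)\le\tfrac12(1+e^{-b_t})\le e^{-0.3b_t}.$$
It follows that $\exp(0.3\Lambda_r^2(\bar Y)-\Lambda_r^2(Y))$ has conditional mean at most 1. By Markov's inequality,
$$P\big(\Lambda_r(\bar Y)\ge x,\ \Lambda_r(Y)<x/2\mid\zeta\big)\le e^{-x^2/20}. \tag{8}$$

Next let $\Delta_t=\psi(Y_t/r)-\psi(Y_t'/r)$. Changing $\eta_t$ exchanges $Y_t$ and $Y_t'$. So $\Delta_t=\delta_t\eta_t$, where $\delta_t$ is $\mathcal A_{t-1}$-measurable and $\delta_t^2\le4b_t$. By Result 3,
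$$P\Big(\Lambda_r(\bar Y)\le qx,\ \Big|\sum\Delta_t\Big|>3h\ \Big|\ \zeta\Big)\le2e^{-h}. \tag{9}$$

**Step 2. The decoupled sum at all scales.** We claim that, with probability at least $1-4e^{-h}$,
$$\Big|\sum\psi(Y'_t/r)\Big|\le(8\beta+24)h\quad\text{for every }r\text{ with }\Lambda_r^2(Y')\le h. \tag{10}$$
In this step we condition on $\xi$, so that the $Y'_t$ are independent. Let $\mu(r)=E\Lambda_r^2(Y')$. Recall that a sum $W$ of independent $[0,1]$-valued variables satisfies
$$Ee^{W}\le e^{(e-1)EW},\qquad Ee^{-W}\le e^{-(1-1/e)EW}. \tag{11}$$

Suppose $\mu(0+)\le8h$. By (11), with probability at least $1-e^{-h}$ at most $15h$ of the $Y'_t$ are nonzero. Then (10) holds.

Otherwise choose $s$ with $\mu(s)=8h$. Since $e^y\le1+y+y^2$ for $|y|\le1$, (A1) gives
$$E\exp\Big(\pm\sum\psi(Y_t'/s)\Big)\le e^{8(\beta+1)h}.$$
By this and (11), with probability at least $1-4e^{-h}$,
$$h<\Lambda_s^2(Y')\le15h,\qquad\Big|\sum\psi(Y'_t/s)\Big|\le(8\beta+9)h.$$
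On this event, every $r$ in (10) exceeds $s$. The numbers $\psi(Y_t'/r)$ and $(s/r)\psi(Y_t'/s)$ agree when $|Y_t'|\le s$. There are at most $15h$ other indices, and at each of them the two numbers differ by at most 1. This proves (10).

**Step 3. Conclusion.** Apply Lemma 1 to $\bar Y$ given $\zeta$, and use (8) and (9) for each $r\in R$. All the exceptional events, including that of Step 2, have total probability at most
$$2M^{-\gamma}+3Me^{-x^2/20}+4e^{-h}\le12e^{-\gamma x^2/40}.$$
Suppose none of them occurs.

If $\bar Y$ has at most $h$ nonzero coordinates, so does $Y$, and $|S|\le\sqrt{hV}$. Otherwise $x\le\Lambda_r(\bar Y)\le qx$ for some $r\in R$. For this $r$ we have three facts.

- By (8), $x/2\le\Lambda_r(Y)\le\sqrt V/r$, so $r\le2\sqrt V/x$.
- Since $\Lambda_r^2(Y')\le\Lambda_r^2(\bar Y)\le h$, (9) and (10) give $|\sum\psi(Y_t/r)|\le(8\beta+27)h$.
- At most $h$ indices have $|Y_t|>r$, and the sum of these $|Y_t|$ is at most $\sqrt{hV}$.

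In either case,
$$|S|\le\frac{2\sqrt V}{x}(8\beta+27)h+\sqrt{hV}\le55q^2(1+\beta)\,x\sqrt V.$$
Take $x=z/(55q^2(1+\beta))$. ∎

### 2.3 Coverage of the weighted bootstrap interval

**Theorem 2.** *In model (1), let $\beta=\beta(\epsilon_1)$.*

*(i) If $\beta<\infty$, then $\pi_F(z)\le12\exp(-c_1z^2/(1+\beta)^2)$ for all $z>0$.*

*(ii) If $\beta=\infty$, then $\pi_F(z)=1$ for all $z>0$.*

In terms of the nominal error, (i) gives $\pi_F\le C\alpha^{c_1/(1+\beta)^2}$. It applies to every error law with mean 0 and variance 1.

**Proof.** (i) Take $\xi_t=U_t=\epsilon_t$ and
$$L_t=\tau_tX_{t-1}=\tau_t\Big(\theta^{t-1}X_0+\sum_{s<t}\theta^{t-1-s}\tau_s\epsilon_s\Big).$$
Then (A2) holds with $m=1$. Apply Theorem 1 and (2).

(ii) Fix $\delta\in(0,1/2)$ and $b>2/\delta$. Choose $\lambda$ with $|E\psi(\lambda\epsilon_1)|>bv$, where $v=E\psi^2(\lambda\epsilon_1)$. Then $0<bv<\sqrt v$, so $v<b^{-2}$. Put $n=\lfloor\delta/v\rfloor$. Then $\delta/2\le nv\le\delta$ and $n\ge\delta b^2/2$.

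By the inequalities of Markov and Chebyshev, with probability at least $1-2\delta$,
$$\sum\psi^2(\lambda\epsilon_t)<1,\qquad\Big|\sum\psi(\lambda\epsilon_t)-nE\psi(\lambda\epsilon_1)\Big|\le1.$$
The first inequality forces $\psi(\lambda\epsilon_t)=\lambda\epsilon_t$ for all $t$. So on this event
$$\Big|\sum\epsilon_t\Big|\Big/\Big(\sum\epsilon_t^2\Big)^{1/2}\ge\delta b/2-1. \tag{12}$$

Now take $\theta=1$ and $\tau_t=1$, and let $X_0\to\infty$. On the same event, $|T|$ tends to the left side of (12), and $\nu\to\sqrt n$. For large $b$,
$$\Phi(1-\delta b/2)+\Phi(-\sqrt n)<\Phi(-z).$$
By (2) and Fatou's lemma, $\pi_F(z)\ge1-2\delta$. Let $\delta\to0$. ∎

**Remark 1.** The derivation of (12) works whenever $2/\delta<b<\beta$. Taking $\delta=1/4$ shows that the factor $1+\beta$ in Theorem 1 has the right order.

## 3 Symmetric errors

Lemma 1 needs exponentially many scales to reach an exponentially small error probability, so it cannot give the exact exponent. For symmetric errors we instead predict the scale of $V$ afresh at a small number of stopping times.

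In Sections 3.1 and 3.2, $L_t$ is a polynomial of degree at most $m$ in the signs $\eta_1,\dots,\eta_{t-1}$, and
$$S=\sum L_t\eta_t,\qquad V=\sum L_t^2.$$
Every mean zero polynomial of degree at most $m+1$ in signs is such an $S$, and $\sqrt V$ is its martingale square function.

### 3.1 A decomposition into few blocks

**Lemma 2.** *Let $p\ge2$. There are an integer $K=K(m,p)\le C_mp^m$ and stopping times $0=t_0\le t_1\le\dots\le t_K=n$, with $t_j$ being $\mathcal A_{t_{j-1}}$-measurable, such that*
$$u_j=E\Big(\sum_{t_{j-1}<t\le t_j}L_t^2\ \Big|\ \mathcal A_{t_{j-1}}\Big)$$
*satisfies $P(\max_ju_j>p^{C_m}V)\le C_mp^me^{-p}$.*

**Proof.** We use induction on $m$. For $m=0$ take $K=1$, so that $u_1=V$.

Let $m\ge1$. For an interval $I$ of indices and $t\in I$, let $H^I_t$ be the sum of those terms in the multilinear expansion of $L_t$ that have degree exactly $m$ and involve only signs from $I$. Put
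$$W_I=\sum_{t\in I}(H_t^I)^2,\qquad d(I)=EW_I.$$
The number $d(I)$ is nonrandom, and it is zero if $I$ has at most one point.

Let $k=\lceil4\cdot9^mp\rceil$. Among the partitions of $\{1,\dots,n\}$ into $2k$ intervals, empty ones allowed, fix one that minimizes $\max_Id(I)$. Call the minimum $d^*$.

**Claim 1.** $P(V<d^*/2)\le e^{-p}$.

We may assume $d^*>0$. Scan the indices from the left, closing an interval as soon as its $d$ reaches $d^*$ and then starting a new one. Suppose fewer than $k$ intervals were closed. Splitting off the last point of each would give a partition into at most $2k-1$ intervals, all with $d<d^*$. This contradicts minimality. So there are $k$ disjoint intervals with $d\ge d^*$.

Given the signs before an interval $I$, the difference $L_t-H_t^I$ has degree at most $m-1$ in the signs of $I$. It is therefore orthogonal to $H_t^I$, and $\sum_{t\in I}L_t^2$ has conditional mean at least $d(I)$. Applying (3) to the $k$ intervals in turn gives
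$$P(V<d^*/2)\le(1-9^{-m}/4)^k\le e^{-p}.$$
This proves the claim.

Now return to the minimizing partition. On each of its intervals $I$, condition on the earlier signs and apply the induction hypothesis to $L'_t=L_t-H_t^I$, $t\in I$. Joining the resulting blocks gives $K(m,p)=2kK(m-1,p)$ blocks with the required measurability.

**Claim 2.** These blocks satisfy the stated bound.

Let $u_j'$ be the analogue of $u_j$ for $L'$, and let $W_I^*=\max_sE(W_I\mid\mathcal A_s)\ge W_I$. Use Claim 1, (4) and the induction hypothesis. Outside an event of probability at most
$$e^{-p}+2k\,(1+C_{m-1}p^{m-1})\,e^{-p},$$
every $I$ and every block $j$ inside it satisfy
$$W_I^*\le2e(2p)^mV,\qquad u'_j\le p^{C_{m-1}}\sum_{t\in I}(L'_t)^2\le p^{C_{m-1}}(2V+2W_I^*).$$
Also $u_j\le2u_j'+2W_I^*$. As $p\ge2$, the bound follows for a large enough $C_m$. ∎

### 3.2 The exact exponent

**Theorem 3.** *For all $n$ and all $z\ge2$,*
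$$P\big(|S|>z\sqrt V\big)\le C_m\,z^{2m+1}(\log z)\,e^{-z^2/2}.$$

**Proof.** It suffices to treat the event $S>z\sqrt V$. Use Lemma 2 with $p=z^2$, and let $S_j,V_j$ be the contributions of block $j$ to $S,V$.

**Step 1. A good event.** Given $\mathcal A_{t_{j-1}}$, block $j$ is a fixed interval. Both $S_j^2$ and $V_j$ are then sums of squares of polynomials of degree at most $m+1$, with mean $u_j$. By (4) and Lemma 2, there is a number $Q\ge\max(z,K)$, equal to a power of $z$ whose exponent depends only on $m$, such that
$$u_j\le QV,\qquad V_j\le Qu_j,\qquad S_j^2\le Qu_j\qquad\text{for all }j, \tag{13}$$
outside an event of probability at most $C_mz^{2m}e^{-z^2}$.

**Step 2. Discarding the early blocks.** Suppose that (13) holds and $S>z\sqrt V$, so that $V>0$. Since $V\le Q^2\max_ju_j$, there is a first $j$ with $u_j\ge V/Q^5$. For this $j$,
$$Q^{-1}\le V/u_j\le Q^5,\qquad\sum_{l<j}|S_l|\le K\sqrt{V/Q^4}\le\sqrt V/z. \tag{14}$$

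**Step 3. A grid of supermartingales.** For $1\le j\le K$ and integers $|i|\le5z\log Q+1$, put
$$\lambda_{ji}=z(1+1/z)^iu_j^{-1/2},$$
with $\lambda_{ji}=0$ if $u_j=0$. Define
$$\ell_{ji}=\lambda_{ji}\sum_{t>t_{j-1}}L_t\eta_t-\frac{\lambda_{ji}^2}2\sum_{t>t_{j-1}}L_t^2 .$$
Since $\lambda_{ji}$ is $\mathcal A_{t_{j-1}}$-measurable, Result 3 gives $Ee^{\ell_{ji}}\le1$ for each fixed pair $(j,i)$.

For the $j$ of Step 2, (14) shows that some $i$ in the stated range has $y=\lambda_{ji}\sqrt V\in[z,z+1]$. For that pair,
$$\ell_{ji}\ge y\Big(z-\frac1z\Big)-\frac{y^2}2=\frac{z^2}2-\frac{(y-z)^2}2-\frac yz\ge\frac{z^2}2-2.$$
Each fixed pair reaches this level with probability at most $e^{2-z^2/2}$. There are at most $C_mz^{2m+1}\log z$ pairs. Adding these probabilities to that of Step 1 proves the theorem. ∎

### 3.3 Coverage under symmetry

Call $(Z_1,\dots,Z_n)$ *sign-symmetric* if its conditional law given $X_0$ is unchanged by reversing the signs of any fixed set of coordinates. Independent symmetric errors qualify, whatever their individual laws. Let $\pi_{\rm sym}(z)$ be the supremum of $P(\theta\notin\mathcal I(z))$ over all $n,\theta,X_0$ and all sign-symmetric errors in $X_t=\theta X_{t-1}+Z_t$.

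**Theorem 4.** *There is an absolute constant $C$ such that, for all $z\ge2$,*
$$\tfrac16\,e^{-z^2/2}\le\pi_{\rm sym}(z)\le Cz^3(\log z)\,e^{-z^2/2}.$$
*Thus $\pi_{\rm sym}=\alpha^{1+o(1)}$ as $\alpha\to0$, while $\pi_{\rm sym}/\alpha\to\infty$.*

**Proof.**

**Step 1. Upper bound.** We may write $Z_t=|Z_t|\eta_t$, with signs independent of $X_0$ and of all the $|Z_t|$. Given these, $L_t=|Z_t|X_{t-1}$ has degree at most one in the earlier signs. Apply Theorem 3 and (2).

**Step 2. Lower bound.** Let the $Z_t$ be signs and $X_0=0$. Put $b=z^2+2$ and $\theta=\sqrt{1+b/n}$. Summing
$$X_t^2=\theta^2X_{t-1}^2+2\theta X_{t-1}Z_t+1$$
over $t$ gives
$$-2\theta S=(n-X_n^2)+bV/n .$$
On the event $X_n^2\le n/b$, the right side is at least $2\sqrt{(b-1)V}$ by the arithmetic–geometric mean inequality. So $|T|\ge\theta^{-1}\sqrt{z^2+1}$ there.

As $n\to\infty$, the process $n^{-1/2}X_{\lfloor ns\rfloor}$ converges weakly to $\int_0^se^{b(s-u)/2}dB_u$, where $B$ is Brownian motion (Phillips 1987). Hence $\nu^2\ge V/\max_tX_t^2\to\infty$ in probability, and $\kappa\to0$. Moreover,
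$$P(X_n^2\le n/b)\to P\big(|N(0,1)|\le(e^b-1)^{-1/2}\big)\ge2\Phi'(1)e^{-b/2}>\tfrac16e^{-z^2/2}.$$
Since $\theta\to1$, (2) gives the lower bound. The last assertion of the theorem follows from $\alpha\sim\sqrt{2/\pi}\,z^{-1}e^{-z^2/2}$. ∎

**Remark 2.** Suppose we want true error at most $2\Phi(-z)$ in every sign-symmetric model. By Theorem 4, we must use $\mathcal I(z')$ with $z'-z\ge(1-o(1))(\log z)/z$, and $z'-z=(4+o(1))(\log z)/z$ is enough. The exponent in Efron's bound therefore extends to autoregression, while Pinelis's comparison with the normal tail does not. We have not determined the exact power of $z$ in Theorem 4, and our constants are too large to serve as practical critical values.

## 4 ARCH errors and other variations

**(a) ARCH errors.** Let $Z_t=\sigma_t\epsilon_t$ with $\sigma_t^2=c_0+\sum_{i=1}^pb_iZ_{t-i}^2$. Suppose the $\epsilon_t$ are independent, symmetric, and independent of the starting values. The $|Z_t|$ depend only on those values and on the $|\epsilon_s|$, so the errors are sign-symmetric. The upper bound of Theorem 4 thus holds, with the same constant, for every order and all nonnegative coefficients. Stationarity and moments are not needed.

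**(b) Leverage.** If $\tau_t$ in (1) is a polynomial of degree at most $d$ in the earlier $\epsilon_s$, then (A2) holds with $m=2d+1$. Theorem 1 then applies if $\beta<\infty$, and Theorem 3 applies if $F$ is symmetric.

Some restriction on the feedback is necessary. Take $\theta=0$, $X_0=1$ and errors $\pm1$. Keep $\tau_t=1$ until the first time after a large $t_0$ at which the running value of $|T|$ exceeds $2z$, and set $\tau_t=0$ afterwards. By the law of the iterated logarithm and (2), the miss probability tends to 1 as $n\to\infty$.

**(c) Least absolute deviations.** The LAD score is $\sum X_{t-1}\operatorname{sgn}Z_t$. Suppose $\tau_t>0$ and $P(\epsilon_1>0)=P(\epsilon_1<0)$. Then Theorem 1 applies to it with $U_t=\operatorname{sgn}\epsilon_t$ and $\beta=0$, with no other condition on $F$. Nonrandom weights only rescale the $L_t$. So the self-normalized scores of all four estimators in Section 2.1 of Bhattacharya (2012) are covered.

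**(d) The choice of weights.** Take $\theta=0$, $\tau_t=1$ and $P(\epsilon_1=0)=0$. Fix $n$ and let $X_0\to\infty$. For any weights with $w_1\ne0$ almost surely, $\hat\theta^*$ has the sign of $Z_1$ with bootstrap probability tending to 1. The ordinary percentile interval then misses with probability tending to 1. For strictly positive weights we have $\kappa=0$, so $\mathcal I(z)$ fails in the same way. The guarantees above depend on allowing negative weights and on counting the replicates with $D^*\le0$ in both tails.
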